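\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\QED{\hfill\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator*{\avg}{avg}
\allowdisplaybreaks

\begin{document}
\title{Optimal Download Cost of Private Information Retrieval\\ for Long Messages with Arbitrary Alphabets\\ and Colluding Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $T$-private information retrieval, a user obtains one of $K\ge2$ messages from $N$ replicated databases while hiding its index from any $T<N$ of them. The capacity is $C=(1+T/N+\cdots+(T/N)^{K-1})^{-1}$. Let each message have $L$ symbols from an $M$-ary alphabet, and let $D_L$ be the least worst-case number of $M'$-ary symbols downloaded by a one-round, zero-error scheme, linear or not. For $T=1$, Sun and Jafar found $D_L$ when $M=M'$, and confined it to three values when $M\ne M'$. In this work we determine $D_L$ exactly for every $N,K,T,M,M'$ and all sufficiently large $L$. With $\ell=L\log_{M'}M$, it equals $\ell/C$ if this is an integer and $M^L$ is a perfect $B$-th power, where $B=N(N/\gcd(N,T))^{K-2}$. Otherwise it equals $\lfloor\ell/C\rfloor+1$. For $T=1$ this is $\lceil\ell/C\rceil$, which closes the gap for long messages. For $T\ge2$ it shows that linear schemes can be strictly suboptimal. We also find $D_L$ for short messages, under a condition on $M'$ that is void when $T=1$. Finally, for fixed $N,K,T$ we show that $\lceil\ell/C\rceil\le D_L\le\lceil\ell/C\rceil+T$ for all but finitely many triples $(M,M',L)$.
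\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{Chor} asks how a user can read one of $K$ messages, replicated at $N$ databases, without disclosing which one. If any $T$ databases may pool their queries, the problem is called $T$-private. Its capacity, the largest possible number of desired bits per downloaded bit, was found by Sun and Jafar \cite{SJcap,SJT}:
\begin{equation}\label{eq:C}
C=\left(1+\rho+\cdots+\rho^{K-1}\right)^{-1}=\frac{1-\rho}{1-\rho^K},\qquad \rho=\frac TN.
\end{equation}
Capacity is a supremum over message sizes, so it does not give the least worst-case download $D_L$ for messages of a prescribed length $L$. For $T=1$ that question is studied in \cite{Shah,BEP,SJlen}. Let the messages be $M$-ary and the downloads $M'$-ary. Sun and Jafar \cite{SJlen} prove that $D_L=\lceil L/C\rceil$ if $M=M'$. If $M\ne M'$, they show that $D_L$ is $\lceil L'/C\rceil$ minus $0$, $1$ or $2$, where $L'=\lceil L\log_{M'}M\rceil$. They also raise the extension to $T\ge2$ over arbitrary alphabets. Later work on $T\ge2$ concerns the special lengths at which linear schemes meet capacity \cite{ZX,XZZ}. Another line of work \cite{TSC,Dornadula} measures the expected download, which leads to different answers. We know of no work that narrows the gap for $M\ne M'$, or that finds $D_L$ for $T\ge2$ at all large lengths.

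In this work we find $D_L$ for all $K\ge2$, $1\le T<N$, all alphabets, and every sufficiently large $L$ (Theorem \ref{thm:long}). We then give a lower bound for short messages that is exact under a condition on $M'$ (Theorem \ref{thm:short}). For all but finitely many triples $(M,M',L)$, we also bound the distance from $D_L$ to the capacity bound by $T$ (Theorem \ref{thm:all}). The exact value at intermediate lengths remains open.

Our building block is the scheme of \cite{SJT}, in the form given by Zhang and Xu \cite{ZX} and with the array codes of Xu, Zhang and Zhang \cite{XZZ}. We let the lengths of its answers vary across the databases, as Banawan and Ulukus \cite{BU} do for $T=1$. The new step is to run two oppositely unbalanced copies over auxiliary alphabets that are unrelated to $M$ and $M'$. The sizes of these alphabets can be tuned so that all $N$ answers almost exactly fill whole numbers of download symbols. The rounding loss is exponentially small in $L$. When it does not vanish, the slack in the capacity bound is at least polynomially large in $1/L$, so it absorbs the loss.

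{\it Notation: $\mathbb N$ is the set of positive integers and $[i:j]=\{i,\ldots,j\}$. For a set $S$ we write $A_S=(A_n)_{n\in S}$, and $W_{>j}$ stands for $(W_{j+1},\ldots,W_K)$. The symbol $\avg_S$ denotes the average over all $T$-element subsets of $[1:N]$. We write $X\sim Y$ if $X$ and $Y$ have the same distribution.}

\section{Problem Statement}
Fix $K\ge2$, $1\le T<N$ and $M,M'\ge2$. Each of the $N$ databases holds the messages $W_1,\ldots,W_K$, which are arbitrary elements of $[0:M-1]^L$. To retrieve $W_\theta$, the user draws queries $Q_1^{[\theta]},\ldots,Q_N^{[\theta]}$ independently of the messages. Database $n$ replies with an $M'$-ary string $A_n^{[\theta]}$. The query fixes the length of this string, and the query and the messages together fix its content. We require
\begin{align}
&[\text{Correctness}] &&W_\theta\text{ is determined by }A^{[\theta]}_{[1:N]},Q^{[\theta]}_{[1:N]},\\
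&[\text{Privacy}] &&Q_S^{[\theta]}\sim Q_S^{[\theta']}\quad\text{for all }\theta,\theta'\text{ and all }S\subset[1:N],\ |S|=T.
\end{align}
The download cost $D$ of a scheme is the largest total length of the answers, over all $\theta$ and all query realizations. The least download cost of any scheme is $D_L$. For $T=1$ this is the model of \cite{SJlen}.

The size of a message, measured in download symbols, is
\[
\ell=L\log_{M'}M.
\]
The following constants depend only on $N,K,T$:
\begin{gather*}
\nu=\frac{N}{\gcd(N,T)},\qquad \mu=\min\{\rho,1-\rho\},\qquad B=N\nu^{K-2},\\
\ell_0=N^2\mu^{1-K},\qquad V=N^2\nu^{K-1},\qquad m_0=(2V)^{8V}.
\end{gather*}
Note that $\nu\rho$, $\nu\mu$ and $\nu^{K-1}/C$ are positive integers, and that $1/N\le1-\rho<C<1$.

\section{Results}
\subsection{Optimal Download Cost for Long Messages}
Our main result is the following.
\begin{theorem}\label{thm:long}
Let $K\ge2$, $1\le T<N$ and $M,M'\ge2$, and define
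\[
D^*=\begin{cases}\ell/C&\text{if $\ell/C\in\mathbb N$ and $M^L$ is the $B$-th power of an integer,}\\[2pt]
\lfloor\ell/C\rfloor+1&\text{otherwise.}\end{cases}
\]
Then $D_L\ge D^*$ for every $L$, and there is an effectively computable $L_0=L_0(N,K,T,M,M')$ such that
\[
D_L=D^*\qquad\text{for every }L\ge L_0.
\]
If $M$ and $M'$ are powers of a common integer, for instance if $M=M'$, then $D_L=D^*$ whenever $\ell\ge\ell_0$ and $M^L\ge m_0$.
\end{theorem}
The converse is proved in Section \ref{sec:conv}. Achievability is proved in Section \ref{sec:exact} for the first case of $D^*$, and in Section \ref{sec:general} for the second.

We record several consequences.
\begin{enumerate}
\item If $\gcd(N,T)=1$, and in particular if $T=1$, then
\begin{equation}\label{eq:coprime}
D_L=\left\lceil\frac{L\log_{M'}M}{C}\right\rceil\qquad\text{for every }L\ge L_0.
\end{equation}
Indeed, here $1/C=E/B$ with $E$ coprime to $B=N^{K-1}$. If $\ell/C=D\in\mathbb N$, then $(M^L)^E=M'^{DB}$, so $M^L$ is automatically a $B$-th power.

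\item Equation (\ref{eq:coprime}) decides among the three values left open in \cite[Theorem 2]{SJlen}, and each of them occurs infinitely often. Take $N=2$, $K=3$, $T=1$, $M=2$ and $M'=16$. For large $L\equiv9,10,12\pmod{16}$, the scheme of \cite{SJlen} exceeds the optimum by $2,1,0$ symbols, respectively.

\item The matched-alphabet formula $\lceil L/C\rceil$ can fail for arbitrarily long messages when $\gcd(N,T)>1$. Take $N=4$, $T=K=2$, $M=M'$ and large $L\equiv2\pmod4$. Then $D_L=3L/2$ if $M$ is a square, and $D_L=3L/2+1$ if it is not.
\end{enumerate}
When $T=1$ and $M=M'$ is a prime power, the optimal scheme of \cite{SJlen} can be taken to be linear. This property does not survive collusion. Call a scheme $\F_M$-linear if every answer symbol is an $\F_M$-linear combination of the $KL$ message symbols.
\begin{corollary}\label{cor:lin}
Let $K=2$, $T\ge2$ and $N>T^2$, and let $M=M'$ be a prime power. If $L\ge L_0$ and $L\equiv T\pmod N$, then every $\F_M$-linear scheme has download cost at least $D_L+T-1$.
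\end{corollary}
The proof is in Section \ref{sec:lin}.

\subsection{Optimal Download Cost for Short Messages}
Short messages obey a different formula.
\begin{theorem}\label{thm:short}
Let $L'=\lceil\ell\rceil$, $\epsilon=\ell-(L'-1)\in(0,1]$ and $J=\lceil L'/(N-T)\rceil$. If
\begin{equation}\label{eq:short}
\ell<\epsilon\,(N/T)^{K-\lceil T/\epsilon\rceil},
\end{equation}
then $D_L\ge L'+TJ$. Equality holds if, in addition, either $T=1$ or every prime power $P$ in the prime factorization of $M'$ satisfies $P^J\ge N$.
\end{theorem}
The proof is in Section \ref{sec:short}. The following remarks relate the two theorems.
\begin{enumerate}
\item For $M=M'$, condition (\ref{eq:short}) reads $L<(N/T)^{K-T}$, and the formula is $L+T\lceil L/(N-T)\rceil$. The condition on the alphabet holds for every $M$ once $L\ge(N-T)\log_2N$.

\item Theorem \ref{thm:long} needs, in general, a threshold that is exponential in $K$. For $N=2$, $T=1$, $M'=M^2$ and odd $L<2^{K-2}$, we have $D_L=L+1$ but $D^*\le L$. For $2\le T\le N-2$, $M=M'$ and $L=j(N-T)+1<(N/T)^{K-T}$, we have $D_L\ge jN+T+1$. In this case $L/C<jN+N/(N-T)\le jN+T$, so again $D_L>D^*$.

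\item Let $T\le N/2$ and let $M=M'\ge m_0$ be a prime power. Then the two theorems give $D_L$ for every $L$ outside the interval
\[
(N/T)^{K-T}\le L<N^2(N/T)^{K-1}.
\]
The ratio of its endpoints does not depend on $K$.
\end{enumerate}

\subsection{Download Cost for Arbitrary Message Length}
The last result also covers the intermediate lengths.
\begin{theorem}\label{thm:all}
Fix $K\ge2$ and $1\le T<N$.
\begin{enumerate}
\item[(a)] For all but finitely many triples $(M,M',L)$, we have $\lceil\ell/C\rceil\le D_L\le\lceil\ell/C\rceil+T$.
\item[(b)] If $T\le N/2$, then for all but finitely many triples with $M=M'$, we have
\[
\lceil L/C\rceil\le D_L\le\lceil L/C\rceil+T-1.
\]
\end{enumerate}
The term $T$ in (a) cannot be reduced if $K>NT$. The term $T-1$ in (b) cannot be reduced if $K>T$.
\end{theorem}
The proof is in Section \ref{sec:all}. For $T=1$, part (b) is \cite[Theorem 1]{SJlen}, which has no exceptions. For $T=1$, part (a) cuts the three candidates of \cite[Theorem 2]{SJlen} to two, outside a finite set of triples.

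\section{Proof of Theorem \ref{thm:long}: Converse}\label{sec:conv}
Consider a scheme with download cost $D$. We identify each query with the answer length and answer function that it specifies, so there are finitely many queries. Let $\cQ_\theta$ be the set of query tuples $q=(q_1,\ldots,q_N)$ that have positive probability when $W_\theta$ is desired. Let $\mathbb E_\theta$ denote expectation over these tuples.

Make the messages independent and uniform. For a fixed tuple $q$, write $A=A_{[1:N]}$ for the answers and $H_q$ for entropy to the base $M'$. Correctness gives
\begin{equation}\label{eq:peel}
H_q(A\mid W_{>j})=\ell+H_q(A\mid W_{>j-1}),\qquad q\in\cQ_j,\ j\in[1:K].
\end{equation}
For $|S|=T$, the joint law of $A_S$ and the messages depends only on $q_S$. By privacy, the distribution of $q_S$ does not depend on $\theta$. In particular,
\begin{equation}\label{eq:switch}
\text{every $q\in\cQ_j$ agrees on $S$ with some $q'\in\cQ_{j+1}$,}\qquad j\in[1:K-1].
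\end{equation}

\subsection{The Capacity Bound}
We repeat the argument of \cite{SJT}, since we need its cases of equality. It uses Han's inequality \cite{Han}.
\begin{lemma}\label{lem:han}
We have $\avg_SH_q(A_S\mid W_{>j})\ge\rho H_q(A\mid W_{>j})$. Equality forces $A_1,\ldots,A_N$ to be independent given $W_{>j}$.
\end{lemma}
{\it Proof:} Let $h_i$ be the average of $H_q(A_{\sigma(i)}\mid A_{\sigma(1)},\ldots,A_{\sigma(i-1)},W_{>j})$ over all permutations $\sigma$ of $[1:N]$. Then $h_1\ge\cdots\ge h_N$. The two sides of the inequality are $\sum_{i\le T}h_i$ and $\rho\sum_{i\le N}h_i$. Since $T<N$, they are equal only if all the $h_i$ are equal. In that case $H_q(A\mid W_{>j})=Nh_1=\sum_nH_q(A_n\mid W_{>j})$. \QED

\medskip
Put $y_j=\mathbb E_jH_q(A\mid W_{>j})$. Then $y_1=\ell$ and $y_K\le D$. For $j<K$, by (\ref{eq:peel}), privacy and Lemma \ref{lem:han},
\begin{align}
y_{j+1}=\ell+\mathbb E_{j+1}H_q(A\mid W_{>j})&\ge\ell+\mathbb E_{j+1}\avg_SH_q(A_S\mid W_{>j})\label{eq:c1}\\
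&=\ell+\mathbb E_j\avg_SH_q(A_S\mid W_{>j})\ \ge\ \ell+\rho y_j.\label{eq:c2}
\end{align}
Hence
\begin{equation}\label{eq:yj}
y_j\ge\ell\,\frac{1-\rho^j}{1-\rho},\qquad j\in[1:K],
\end{equation}
and $D\ge y_K\ge\ell/C$.

\subsection{The Case of Equality}
To obtain $D\ge D^*$, it remains to prove the next lemma. Its counterpart for linear schemes is the sub-packetization bound of Zhang and Xu \cite{ZX}. We follow their outline, with support sizes in place of ranks.
\begin{lemma}
If $D=\ell/C$, then $m=M^L$ is a $B$-th power.
\end{lemma}
{\it Proof:} All the inequalities above must be tight. This gives three facts.
\begin{enumerate}
\item[(i)] For $q\in\cQ_K$, the tuple $A$ is uniform on $M'^D$ values.
\item[(ii)] For $j<K$, $q\in\cQ_{j+1}$ and $|S|=T$, the pair $(A_S,W_{>j})$ determines $A$. This comes from (\ref{eq:c1}).
\item[(iii)] For $j<K$ and $q\in\cQ_j$, the answers are independent given $W_{>j}$. This comes from (\ref{eq:c2}).
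\end{enumerate}
We claim that for each $j$ there is an integer $R_j$ such that, for every $q\in\cQ_j$ and every value of $W_{>j}$, the tuple $A$ is conditionally uniform on $R_j$ values. For $j=K$ this is (i). Suppose it holds for $j+1$.

For $q\in\cQ_{j+1}$, the message $W_{j+1}$ is a function of $A$, and it is uniform given $W_{>j+1}$. So, given any value of $W_{>j}$, the tuple $A$ is uniform on $R_{j+1}/m$ values. By (ii), the same is true of every $A_S$ with $|S|=T$. By (\ref{eq:switch}), this statement about $A_S$ also holds for every $q\in\cQ_j$.

For $q\in\cQ_j$, fact (iii) now shows that each $A_n$ is conditionally uniform on its support. Any $T$ of these support sizes have product $R_{j+1}/m$. Since $T<N$, they all equal one integer $c_j$, with $c_j^T=R_{j+1}/m$. So the claim holds with $R_j=c_j^N$.

For $q\in\cQ_1$ and given $W_{>1}$, the tuple $A$ is in bijection with $W_1$, so $R_1=m$. We have found integers with
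\[
c_1^N=m,\qquad c_{j+1}^N=m\,c_j^T\quad(1\le j\le K-2).
\]
Fix a prime, and let $v$ and $\gamma_j$ be its exponents in $m$ and $c_j$. Then $\gamma_1=v/N$ and $\gamma_{K-1}=\gamma_1(1+\rho+\cdots+\rho^{K-2})$. In lowest terms, the last sum has denominator $\nu^{K-2}$. So $\nu^{K-2}$ divides $\gamma_1$, and $B$ divides $v$. \QED

\subsection{Proof of Corollary \ref{cor:lin}}\label{sec:lin}
Write $L=sN+T$. Then $L/C=L+sT+T^2/N$, so Theorem \ref{thm:long} gives $D_L=L+sT+1$.

Now take a linear scheme and $q\in\cQ_1$. The numbers $\Delta_n=H_q(A_n\mid A_{[1:n-1]},W_2)$ are differences of ranks. So they are integers, and they sum to $L$. Let $S$ index the $T$ largest. Either $\Delta_n\ge s+1$ throughout $S$, or $\Delta_n\le s$ outside $S$. In both cases
\[
H_q(A_S\mid W_2)\ge\sum_{n\in S}\Delta_n\ge T(s+1).
\]
By (\ref{eq:switch}) and (\ref{eq:peel}), $D\ge L+T(s+1)=D_L+T-1$. \QED

\section{Proof of Theorem \ref{thm:long}: Achievability for $D^*=\ell/C$}\label{sec:exact}
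We construct capacity-achieving schemes in which download can be moved from one database to another at no cost. They will be reused in Sections \ref{sec:general} and \ref{sec:all}.

\subsection{Example}
\subsubsection*{$K=2$ Messages, $N=3$ Databases, $T=2$, Six Bits Per Message}
Apply independent, uniformly random invertible matrices to the two messages. Call the resulting bits $a_1,\ldots,a_6$ for the desired message and $b_1,\ldots,b_6$ for the other. Here are two schemes, each with download cost $10=6/C$.
\[
\begin{array}{|c|c|c|}\hline
\text{DB1}&\text{DB2}&\text{DB3}\\\hline
a_1,\ b_1&a_3,\ b_3&a_5+(b_2+b_4)\\
a_2,\ b_2&a_4,\ b_4&a_6+(b_1+b_3)\\\hline
\end{array}
\qquad
\begin{array}{|c|c|c|}\hline
\text{DB1}&\text{DB2}&\text{DB3}\\\hline
a_1,\ b_1&a_3,\ b_3&a_5,\ (b_2+b_4)\\
a_2,\ b_2&a_4+b_4&a_6+(b_1+b_3)\\\hline
\end{array}
\]
In both, the user learns $b_1,\ldots,b_4$ and cancels them. In both, any two databases see four independent combinations of each message. The second scheme merges two bits at DB2 and splits a sum at DB3. This changes the answer lengths from $(4,4,2)$ to $(4,3,3)$.

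\subsection{Definitions and Additional Notation}
\noindent{\bf [Profiles]} A profile $(m;a_1,\ldots,a_N)$ is \emph{feasible} if some correct and private scheme has messages in a set of size $m$, and has the answer of database $n$ in a fixed set of size $a_n$. If $(M^L;M'^{D_1},\ldots,M'^{D_N})$ is feasible, then $D_L\le\sum_nD_n$.

Feasibility is preserved when $m$ decreases or any $a_n$ increases. The componentwise product of two feasible profiles is feasible. To see this, view each message as a pair and run the two schemes with independent queries, as in \cite[Theorem 4]{SJlen}.

\medskip
\noindent{\bf [Counts]} Given $v>0$ and $e_1,\ldots,e_N$ with $\sum_ne_n=v/C$, define for $k\in[1:K]$
\begin{equation}\label{eq:alpha}
\delta_n=e_n-\frac{v}{NC},\qquad
\bar\alpha_k=\frac vN\rho^{K-k}(1-\rho)^{k-1},\qquad
\alpha_{n,k}=\bar\alpha_k+(-1)^{k-1}\delta_n.
\end{equation}
For $k<K$, put $\beta_k=\frac vN\rho^{K-k-1}(1-\rho)^{k-1}$. Since $\sum_n\delta_n=0$, direct substitution and the binomial theorem give
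\begin{gather}
\alpha_{n,k}+\alpha_{n,k+1}=\beta_k,\qquad\sum_n\alpha_{n,k}=T\beta_k\qquad(k<K),\label{eq:id1}\\
\sum_{k=1}^K\binom Kk\alpha_{n,k}=e_n,\qquad
\sum_{k=1}^K\binom{K-1}{k-1}\sum_n\alpha_{n,k}=v,\qquad
\sum_{k=1}^{K-1}\binom{K-2}{k-1}T\beta_k=\rho v.\label{eq:id2}
\end{gather}

The goal of the next two subsections is the following lemma.
\begin{lemma}\label{lem:block}
Let $v$ be a positive multiple of $B$, and let $e_1,\ldots,e_N$ be integers with sum $v/C$. Suppose that all $\alpha_{n,k}\ge0$ and all $2^{\beta_k}\ge N$. Then $(z^v;z^{e_1},\ldots,z^{e_N})$ is feasible for every $z\in\mathbb N$. Both suppositions hold if $v\ge\ell_0$ and $|\delta_n|\le Nv/\ell_0$ for all $n$.
\end{lemma}
The last sentence follows from $\bar\alpha_k\ge v\mu^{K-1}/N=Nv/\ell_0$ and $\beta_k=\bar\alpha_k+\bar\alpha_{k+1}$. By taking products, it suffices to prove the rest when $z=p$ is prime.

\subsection{Query Generation}
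First, all the counts are integers. We have $\beta_k=\frac vB(\nu\rho)^{K-k-1}(\nu-\nu\rho)^{k-1}\in\mathbb N$. Pascal's rule gives $e_n=\alpha_{n,1}+\sum_{k<K}\binom{K-1}{k}\beta_k$, so $\alpha_{n,1}$ is an integer. By (\ref{eq:id1}), so is every $\alpha_{n,k}$.

The next lemma is the recovery property of array codes from \cite[Lemma 3]{XZZ}. We include a short proof.
\begin{lemma}\label{lem:code}
For each $k<K$ there are linear maps $f_{n,k}:\F_p^{T\beta_k}\to\F_p^{\alpha_{n,k}}$ and $f'_{n,k}:\F_p^{T\beta_k}\to\F_p^{\alpha_{n,k+1}}$ such that
\begin{enumerate}
\item[(1)] $(f_{n,k})_{n\in[1:N]}$ is a bijection;
\item[(2)] $(f_{n,k},f'_{n,k})_{n\in S}$ is a bijection whenever $|S|=T$.
\end{enumerate}
\end{lemma}
{\it Proof:} Write $\beta=\beta_k$. Identify $\F_p^{T\beta}$ with the polynomials of degree less than $T$ over $\F_{p^\beta}$, and fix $N$ distinct points of that field. Let $E_n$ be the space of $\F_p$-linear functionals that depend only on the value at the $n$-th point. By interpolation, any $i$ of these spaces span a space of dimension $\min\{i,T\}\beta$.

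Rado's theorem \cite{Rado} states that a finite family of sets of vectors has linearly independent representatives if every subfamily of $s$ sets spans a space of dimension at least $s$. Apply it to the family with $\alpha_{n,k}$ copies of each $E_n$. By (\ref{eq:id1}), a subfamily that involves $i$ different indices $n$ has at most $\min\{i,T\}\beta$ members, so the condition holds.

Let the representatives from $E_n$ be the coordinates of $f_{n,k}$. This gives (1). Let the coordinates of $f'_{n,k}$ complete them to a basis of $E_n$. This gives (2). \QED

\medskip
The user draws independent uniform invertible $v\times v$ matrices $G_1,\ldots,G_K$ over $\F_p$. Put $X_j=G_jW_j$. For each nonempty $\Gamma\subseteq[1:K]$, database $n$ returns
\begin{equation}\label{eq:ans}
\sum_{j\in\Gamma}Y_{j,n,\Gamma}\in\F_p^{\alpha_{n,|\Gamma|}},
\end{equation}
where $Y_{j,n,\Gamma}$ is the linear function of $W_j$ defined below. Its query lists the matrices of these functions in a fixed order.
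\begin{enumerate}
\item[(1)] {\it The desired message.} Cut $X_\theta$ into disjoint segments $Y_{\theta,n,\Gamma}$ of length $\alpha_{n,|\Gamma|}$, one for each $n$ and each $\Gamma\ni\theta$. By the second identity in (\ref{eq:id2}), this uses all of $X_\theta$.
\item[(2)] {\it The other messages.} For $j\ne\theta$, take disjoint segments $X_{j,\Omega}$ of $X_j$, of length $T\beta_{|\Omega|}$, one for each $\Omega$ with $j\in\Omega$ and $\theta\notin\Omega$. By the third identity in (\ref{eq:id2}), there is enough room. With $k=|\Omega|$, set
\[
Y_{j,n,\Omega}=f_{n,k}(X_{j,\Omega}),\qquad Y_{j,n,\Omega\cup\{\theta\}}=f'_{n,k}(X_{j,\Omega}).
\]
\end{enumerate}

\subsection{Proof of Correctness, Privacy and Optimality}
{\it Correctness.} Let $\Omega$ be nonempty with $\theta\notin\Omega$. Put $k=|\Omega|$ and $Z=\sum_{j\in\Omega}X_{j,\Omega}$. The sums (\ref{eq:ans}) with $\Gamma=\Omega$ are the vectors $f_{n,k}(Z)$, and they determine $Z$ by Lemma \ref{lem:code}(1). The sums with $\Gamma=\Omega\cup\{\theta\}$ are $Y_{\theta,n,\Gamma}+f'_{n,k}(Z)$, so they yield $Y_{\theta,n,\Gamma}$. The segments with $\Gamma=\{\theta\}$ arrive directly. Thus the user obtains $X_\theta$, and hence $W_\theta$.

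\medskip
{\it Privacy.} Fix $S$ with $|S|=T$, and fix $j$. Consider the linear map
\[
\Phi:X_j\mapsto(Y_{j,n,\Gamma})_{n\in S,\ \Gamma\ni j}.
\]
Its target space does not depend on $\theta$. It is surjective, for $j=\theta$ because the segments are disjoint, and for $j\ne\theta$ by disjointness and Lemma \ref{lem:code}(2). Invertible matrices act transitively, from the right, on the surjections onto a given space. So $\Phi G_j$ is uniform over these surjections, whatever $\theta$ is. The queries to $S$ consist of these $K$ independent matrices, so their law does not depend on $\theta$.

\medskip
{\it Download.} By the first identity in (\ref{eq:id2}), database $n$ returns $e_n$ symbols of $\F_p$. This proves Lemma \ref{lem:block}. \QED

\medskip
{\it Optimality.} Suppose now that $D=\ell/C$ is an integer, that $M^L$ is a $B$-th power, and that $\ell\ge\ell_0$. Choose $D_n\in\{\lfloor D/N\rfloor,\lceil D/N\rceil\}$ with sum $D$. Since $M^L=M'^{\ell}$ and $\ell$ is rational, $M$ and $M'$ have the same prime factors. If $p$ has exponent $u\ge1$ in $M'$, then its exponent in $M^L$ is $v=u\ell$, which is a multiple of $B$.

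Put $e_n=uD_n$. Then $\sum_ne_n=v/C$, $v\ge\ell_0$ and $|\delta_n|\le u\le Nv/\ell_0$. So Lemma \ref{lem:block} applies with $z=p$. The product of these profiles over all $p$ is $(M^L;M'^{D_1},\ldots,M'^{D_N})$. Hence $D_L\le\ell/C$.

\section{Proof of Theorem \ref{thm:long}: Achievability for $D^*=\lfloor\ell/C\rfloor+1$}\label{sec:general}
Lemma \ref{lem:block} allows any integer $z$, and the user is free to re-encode the messages in base $z$. The task is to choose $z$ so that almost nothing is lost when the answers are written in base $M'$.

\subsection{Examples}
\subsubsection*{$K=2$, $N=2$, $T=1$, Seven Ternary Symbols Per Message, Binary Downloads}
Here $\ell/C\approx16.64$, so $D^*=17$. The scheme of \cite{SJlen} rounds the message up to $12$ bits and downloads $18$. Lemma \ref{lem:block} gives the profiles $(z^2;z^2,z)$ and $(z^2;z,z^2)$. Take $z=10$ in the first and $z=5$ in the second. The product is $(2500;500,250)$. Since $3^7\le2500$, $500\le2^9$ and $250\le2^8$, a download of $17$ bits suffices.

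\subsubsection*{$K=2$, $N=5$, $T=2$, $132$ Bits Per Message, Binary Downloads}
Here $L/C=184.8$. Lemma \ref{lem:block}, with $v=25$, $e_n=7$ and $z=39$, gives $(39^{25};39^7,\ldots,39^7)$. Since $2^{132}\le39^{25}$ and $39^7\le2^{37}$, we obtain $D_L=5\cdot37=185$. By the argument of Section \ref{sec:lin}, an $\F_2$-linear scheme needs at least $186$ bits.

\subsection{Description of the Scheme}\label{sec:two}
Let $\ell\ge\ell_0$, and let $D$ be an integer with $CD>\ell$. Choose $D_n\in\{\lfloor D/N\rfloor,\lceil D/N\rceil\}$ with sum $D$. Put $h=V/\ell_0=(\nu\mu)^{K-1}\in\mathbb N$, and define two vectors of answer lengths,
\[
e_n^\pm=\frac{V}{NC}\pm h(ND_n-D).
\]
These are integers, and each vector has sum $V/C$. Moreover $B$ divides $V$, $V\ge\ell_0$, and $|h(ND_n-D)|\le Nh=NV/\ell_0$. So Lemma \ref{lem:block} applies with $v=V$ to both vectors. In particular $e_n^\pm\ge0$.

Next put
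\[
x_\pm=\frac12\left(\frac{CD}{V}\pm\frac1{Nh}\right),\qquad z_\pm=\left\lfloor M'^{\,x_\pm}\right\rfloor.
\]
Since $\frac1{Nh}=\frac{\ell_0}{NV}\le\frac{CD}{2V}$, we have
\begin{equation}\label{eq:xlow}
x_\pm\ge\frac{CD}{4V}>\frac{\ell}{4V}.
\end{equation}
In particular $z_\pm\ge1$. The scheme is the product of the scheme for $(z_+,e^+)$ and the scheme for $(z_-,e^-)$. It is correct and private, and it handles messages with $(z_+z_-)^V$ values. The exponents were chosen so that
\[
x_+e_n^++x_-e_n^-=\frac{CD}{V}\cdot\frac{V}{NC}+\frac{ND_n-D}{N}=D_n.
\]
So the answer of database $n$ takes at most $z_+^{e_n^+}z_-^{e_n^-}\le M'^{D_n}$ values, and the download cost is at most $D$.

\subsection{Proof that the Messages Fit}
We measure the slack in the capacity bound by
\[
\Lambda=CD\ln M'-L\ln M=(CD-\ell)\ln M'.
\]
\begin{lemma}\label{lem:fit}
Let $\ell\ge\ell_0$ and $D\in\mathbb N$. If $\min\{\Lambda,1\}\ge4VM^{-L/(4V)}$, then $D_L\le D$. In particular, $D_L\le D$ if $M^L\ge m_0$ and $\Lambda\ge1/V$.
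\end{lemma}
{\it Proof:} Since $\Lambda>0$, Section \ref{sec:two} applies. Put $\eta=M^{-L/(4V)}$ and $\lambda=\min\{\Lambda,1\}$, so that $2V\eta\le\lambda/2$. By (\ref{eq:xlow}), $M'^{\,x_\pm}\ge1/\eta$, and hence $z_\pm\ge(1-\eta)M'^{\,x_\pm}$. Using $V(x_++x_-)=CD$ and Bernoulli's inequality,
\[
(z_+z_-)^V\ge(1-2V\eta)M'^{\,CD}=(1-2V\eta)e^{\Lambda}M^L\ge\left(1-\frac\lambda2\right)(1+\lambda)M^L\ge M^L.
\]
If $M^L\ge m_0$, then $\eta\le(2V)^{-2}$, so $4V\eta\le1/V$. This gives the last statement. \QED

\medskip
Now take $D=\lfloor\ell/C\rfloor+1$, so that $\Lambda>0$. There are two cases.

\medskip
\noindent{\bf Case 1: $M=b^u$ and $M'=b^w$ for some $b,u,w\in\mathbb N$.} Then $\Lambda=C(wD-uL/C)\ln b$. The bracket is a positive integer multiple of $\nu^{1-K}$. So
\[
\Lambda\ge\frac{\ln2}{N\nu^{K-1}}=\frac{N\ln2}{V}\ge\frac1V.
\]
By Lemma \ref{lem:fit}, $D_L\le D$ whenever $\ell\ge\ell_0$ and $M^L\ge m_0$.

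\medskip
\noindent{\bf Case 2: $M$ and $M'$ are not powers of a common integer.} Then $\log_{M'}M$ is irrational. Baker's theorem on linear forms in logarithms (see \cite{BW}) gives an effectively computable $\kappa=\kappa(M,M')>0$ such that
\[
|b_1\ln M'-b_2\ln M|\ge\max\{2,b_1,b_2\}^{-\kappa}\qquad\text{for all }b_1,b_2\in\mathbb N.
\]
Let $E=\nu^{K-1}/C\in\mathbb N$. Then $E\Lambda=\nu^{K-1}D\ln M'-EL\ln M$, and $D\le L(N\log_{M'}M+1)$. So $\Lambda\ge cL^{-\kappa}$, with an effectively computable $c>0$ that does not depend on $L$. On the other hand, $4VM^{-L/(4V)}$ decays exponentially in $L$. So Lemma \ref{lem:fit} applies for all $L$ beyond an effectively computable bound.

\medskip
Together with Sections \ref{sec:conv} and \ref{sec:exact}, this proves Theorem \ref{thm:long}. \QED

\section{Proof of Theorem \ref{thm:short}}\label{sec:short}
\subsection{Converse}
We charge the shortest answers their full length, an idea used for fixed traffic ratios in \cite{BU}. Here the set of shortest answers may change with the query.

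Suppose that a scheme has $D\le L'+TJ-1$. For every query tuple, the $N-T$ shortest answers have total length at most $L'-1$. Otherwise one of them would have length at least $J$, so would each of the $T$ longest, and the total would be at least $L'+TJ$.

Let $j<K$ and $q\in\cQ_j$, and let $S$ index the $T$ longest answers under $q$. Take $q'\in\cQ_{j+1}$ as in (\ref{eq:switch}). By (\ref{eq:peel}),
\begin{align}
H_{q'}(A\mid W_{>j+1})&\ge\ell+H_q(A_S\mid W_{>j})\notag\\
&\ge\ell+H_q(A\mid W_{>j})-(L'-1)=H_q(A\mid W_{>j})+\epsilon.\label{eq:step}
\end{align}
Put $i=\lceil T/\epsilon\rceil$. Condition (\ref{eq:short}) says that $\ell\rho^{K-i}<\epsilon$. Since $\ell\ge\epsilon$, it forces $K-i\ge1$. By (\ref{eq:yj}), some $q\in\cQ_{K-i}$ has
\[
H_q(A\mid W_{>K-i})\ge\frac{\ell-\ell\rho^{K-i}}{1-\rho}>\frac{L'-1}{1-\rho}.
\]
Applying (\ref{eq:step}) $i$ times gives $D>\frac{L'-1}{1-\rho}+T$. But $J\le\frac{L'-1}{N-T}+1$, so $D\le L'-1+TJ\le\frac{L'-1}{1-\rho}+T$. This is a contradiction.

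\subsection{Achievability}
We use a punctured form of the scheme of Freij-Hollanti, Gnilke, Hollanti and Karpuk \cite{FGHK}. Put $D_1=\cdots=D_T=J$, and choose $D_{T+1},\ldots,D_N\in[0:J]$ with sum $L'$. Since $M^L\le M'^{L'}$, it suffices to show that $(P^{L'};P^{D_1},\ldots,P^{D_N})$ is feasible for each prime power $P$ in the factorization of $M'$.

Take an $[N,T]$ MDS code over $\F_{P^J}$. This is a repetition code if $T=1$, and a Reed--Solomon code otherwise. Write its $n$-th symbol as $J$ coordinates over $\F_P$, and keep $D_n$ of them for database $n$. The result is an $\F_P$-linear code $U$ of length $TJ+L'$. Its first $TJ$ coordinates determine the codeword. The coordinates of a uniform codeword at any $T$ databases are jointly uniform.

For each $k\in[1:K]$ and $i\in[1:L']$, the user draws an independent uniform $u_{k,i}\in U$. The user then adds $1$ to coordinate $TJ+i$ of $u_{\theta,i}$, for every $i$. Each database receives its coordinates of all these vectors, and returns its coordinates of $\sum_{k,i}W_k(i)u_{k,i}$.

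Any $T$ databases see uniform symbols, so the scheme is private. The answers form a codeword of $U$ plus $(0,W_\theta)$. The first $TJ$ coordinates reveal the codeword, and subtracting it gives $W_\theta$. \QED

\section{Proof of Theorem \ref{thm:all}}\label{sec:all}
\subsection{Converse}
The lower bounds follow from Theorem \ref{thm:long}. To see that the additive terms cannot be reduced, take $L=1$ and any $M$.

If $M'=M^N$ and $K>NT$, then $\ell=\epsilon=1/N$ and (\ref{eq:short}) holds. So $D_L\ge T+1$, while $\lceil\ell/C\rceil=1$.

If $M'=M$, $T\le N/2$ and $K>T$, then (\ref{eq:short}) holds again. So $D_L\ge T+1$, while $\lceil L/C\rceil=2$.

\subsection{Achievability}
Part (b) for $T=1$ is \cite[Theorem 1]{SJlen}, so in part (b) we assume $T\ge2$.

Suppose $\ell\ge\ell_0$ and $M^L\ge m_0$. For $D=\lceil\ell/C\rceil+1$ we have $\Lambda\ge C\ln2\ge1/V$. So $D_L\le\lceil\ell/C\rceil+1$ by Lemma \ref{lem:fit}, which suffices for both parts. Only finitely many triples have $\ell\ge\ell_0$ and $M^L<m_0$, because then $M'\le M^L$. Only finitely many have $\ell<\ell_0$ and $M'$ below a given bound. It therefore remains to treat $\ell<\ell_0$ and all sufficiently large $M'$.

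Call a nonnegative rational vector $(\lambda;e_1,\ldots,e_N)$ \emph{attainable} if $(2^{c\lambda};2^{ce_1},\ldots,2^{ce_N})$ is a feasible profile for some $c\in\mathbb N$ that makes all the exponents integers. Sums and positive rational multiples of attainable vectors are attainable. We have two sources of such vectors.
\begin{enumerate}
\item[(A)] By Lemma \ref{lem:block} with a large $c$, a rational vector $(v;e_1,\ldots,e_N)$ with $v>0$ and $\sum_ne_n=v/C$ is attainable if the numbers $\alpha_{n,k}$ in (\ref{eq:alpha}) are nonnegative.
\item[(B)] By downloading all the messages from one database, $(1/K;1,0,\ldots,0)$ is attainable. The same holds for any other database.
\end{enumerate}
Say that $D$ \emph{supports} $\lambda$ if some attainable $(\lambda;e_1,\ldots,e_N)$ has $\sum_n\lceil e_n\rceil\le D$.
\begin{lemma}\label{lem:support}
If $D$ supports $\lambda$ and $\lambda'<\lambda$, then for all sufficiently large $M'$ we have $D_L\le D$ whenever $\ell\le\lambda'$.
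\end{lemma}
{\it Proof:} Take the product of $\lfloor(\log_2M')/c\rfloor$ copies of the feasible profile. Database $n$ then has at most $M'^{e_n}$ possible answers. The message set has size at least $(M'/2^c)^\lambda$, which exceeds $M'^{\lambda'}$ for large $M'$. \QED

\medskip
For $r\in[1:N]$, consider the load that is $1$ at $r$ databases and $0$ at the rest. By (B), it attains $\psi_r=r/K$ if $r\le T$. By (A), applied to these $r$ databases alone, it attains $\psi_r=(r-T)/(1-(T/r)^K)$ if $r>T$. In both cases $\psi_r>\max\{r-T,0\}$. Also, $(CN;1,\ldots,1)$ is attainable. So $D=sN+r$, with $s\ge0$ and $r\in[1:N]$, supports
\begin{equation}\label{eq:lam}
\lambda_D=CNs+\psi_r>CNs+\max\{r-T,0\}\ge C(D-T).
\end{equation}

{\it Part (a).} Take $D=\lceil\ell/C\rceil+T$ and $\lambda'=C(D-T)\ge\ell$. Only finitely many $D$ arise from $\ell<\ell_0$, so (\ref{eq:lam}) and Lemma \ref{lem:support} prove the claim.

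\medskip
{\it Part (b).} Fix one of the finitely many $L<\ell_0$. Write $\lceil L/C\rceil=sN+r$ with $s\ge0$ and $r\in[1:N]$. By Lemma \ref{lem:support}, it is enough to show that $D=sN+r+T-1$ supports a number larger than $L$.

\medskip
\noindent{\bf Case 1: $L\le(N-T)s+r-1$.} If $r+T-1\le N$, then (\ref{eq:lam}) gives $\lambda_D>CNs+r-1\ge L$, because $CN>N-T$. If $r+T-1>N$, then it gives $\lambda_D>CN(s+1)\ge L$.

\medskip
\noindent{\bf Case 2: $L\ge(N-T)s+r$.} Put $v=C(sN+r)\ge L$ and $g=v\rho^{K-1}$. By (\ref{eq:C}),
\[
\rho g=v-(N-T)s-(1-\rho)r\ge\rho r,
\]
so $g\ge r$. Let $R=\max\{r,T\}$. Set $e_n=s+r/R$ for $n\le R$, and $e_n=s$ for $n>R$. Then $\sum_ne_n=v/C$, and in the notation of (\ref{eq:alpha}),
\[
-\bar\alpha_1=-\frac gN\le-\frac rN\le\delta_n\le r\left(\frac1T-\frac1N\right)\le g\left(\frac1T-\frac1N\right)=\bar\alpha_2.
\]
Since $\rho\le1/2$, the sequence $\bar\alpha_k$ is nondecreasing. So all $\alpha_{n,k}\ge0$, and $(v;e_1,\ldots,e_N)$ is attainable by (A).

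If $r<T$, add $1-r/T$ times the vector in (B). The rounded loads then sum to $sN+T\le D$. If $r\ge T$, add the vector in (B) itself. The loads then sum to $sN+r+1\le D$. Either way, $D$ supports a number larger than $v\ge L$. \QED

\section{Conclusion}
For $K\ge2$ messages, $N$ databases, any collusion level $T<N$ and any pair of alphabets, we have found the optimal download cost at every sufficiently large message length. It is the least integer greater than $\ell/C$, unless $\ell/C$ is an integer and $M^L$ is a $B$-th power, in which case it is $\ell/C$. Without collusion, this removes the two-symbol uncertainty of \cite{SJlen} for long messages. With collusion, it shows that re-encoding the messages over an unrelated alphabet can beat every linear scheme.

At lengths between the ranges of Theorems \ref{thm:long} and \ref{thm:short}, we have only bounds. There the download cannot always be split into whole symbols in the proportions that our capacity-achieving scheme requires. An exact answer in this range appears to call for further progress on PIR with asymmetric traffic \cite{BU}.

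\end{document}
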